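# How Often Can an AI Government Replace Its Assessors? Tight Bounds on Panel Size under Term Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Berdoz and Wattenhofer showed that an agent can govern a society near-optimally by consulting a random panel of assessors before each decision. Their panel grows like $T^5$, up to logarithms, where $T=1/(1-\gamma)$ is the horizon. We determine how far this can be improved. Fix a power-mean welfare function and a positive utility range, and take the worst case over environments and population sizes. For a fixed number of actions and a tolerance $\varepsilon$ below a constant fraction of the welfare range, an agent that retains only the state-action history between decisions needs $\Theta(T^4/(\varepsilon^2\ln T))$ assessors per decision. The lower bound holds however the assessors are selected. A softmax policy attains it, and the original greedy policy does not. More generally, if a panel may serve for up to $m\le T$ decisions, the optimal size is $\Theta(T^4/(\varepsilon^2(m+\ln T)))$. We also give the dependence on the number of actions and, for deterministic dynamics, on the agent's memory.

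## 1 Introduction

An agent that makes public decisions cannot ask everyone about every outcome. Berdoz and Wattenhofer [4] proved that a sample is enough: given an accurate world model, planning for a random panel is nearly optimal for the whole society. Their bounds deteriorate quickly as the discount factor $\gamma$ approaches one, and they regard this dependence as hard to improve. They prove no lower bound on it.

One feature of their construction turns out to be decisive. Their policy is a fixed map from states to distributions over actions, and the panel is part of its internal randomness. Every decision therefore comes with a new panel. This seems prudent, since an unrepresentative panel leaves office after one step. However, each panel has its own sampling error, and each may irreversibly discard something that its predecessors were protecting.

Could a better agent avoid this cost? It might select its assessors adaptively, or use its actions to signal to later panels. We show that it cannot, apart from one logarithmic factor, and that this factor can really be saved. Our three contributions hold for every power mean with finite exponent and utilities bounded away from zero.

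- **We prove a lower bound for every agent whose panels have a term limit**, in a sufficiently large society. For short terms, the decisions made in our example are almost independent of what the society wants.
- **We match this bound up to a constant factor** with a softmax planner, for every term limit and arbitrary stochastic dynamics. The planner is computable under the model-accuracy assumption of [4].
- **We show that greedy planning is suboptimal.** For a fixed number of actions, the policy of [4] needs at least order $\ln T$ times more assessors than necessary.

For example, fix the number of actions and let $T\ll n\ll T^2/\ln T$. One permanent panel of $n$ people loses a vanishing fraction of the welfare range. An agent that consults $n$ people afresh at every step, and forgets their answers, loses a constant fraction in the worst case.

## 2 Background

### 2.1 Utilities and social welfare

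We use the model of [4]. Each of $N$ individuals has a utility function $u_i:\mathcal S\to[U_{\min},U_{\max}]$, where $0<U_{\min}<U_{\max}$. Write $\Delta U=U_{\max}-U_{\min}$. The welfare of a group $I$ is the power mean $W_q(\mathbf u(s);I)$ of its members' utilities, with $q\in\mathbb R$. For $q=0$ it is the geometric mean.

Suppose a fraction $\theta$ of a group has utility $U_{\max}$ and the rest has $U_{\min}$. Its welfare, rescaled to $[0,1]$, is

$$g(\theta)=\frac{\big((1-\theta)U_{\min}^q+\theta U_{\max}^q\big)^{1/q}-U_{\min}}{\Delta U},$$

with the usual limit at $q=0$. This is a smooth bijection of $[0,1]$ with $0<g_-\le g'\le g_+<\infty$. The constants $g_\pm$ depend only on $q$ and $U_{\max}/U_{\min}$, and equal $1$ when $q=1$. The rescaled welfare of an arbitrary group is

$$w_I(s)=g\Big(\frac1{|I|}\sum_{i\in I}g^{-1}\Big(\frac{u_i(s)-U_{\min}}{\Delta U}\Big)\Big).\tag{1}$$

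We write $w$ when $I$ is the whole society.

### 2.2 Social dynamics

A social Markov decision process (SMDP) adds a set of $A\ge2$ actions, a transition kernel $p$ and a discount factor $\gamma$. The state space may be infinite, and all maps are assumed measurable. Throughout, $\gamma\in[1/2,1)$ and $T=1/(1-\gamma)$.

The discounted welfare of a trajectory is $\sum_{t\ge0}\gamma^tW_q(\mathbf u(s_{t+1}))$. Its range has length $\Delta\mathcal W=T\Delta U$. Let $\tau\ge1$ be an independent random time with $\mathbb P(\tau>t)=\gamma^t$. The expected discounted welfare is then

$$TU_{\min}+\Delta\mathcal W\cdot\mathbb E[w(s_\tau)].$$

The *loss* of an agent is the amount by which this falls short of the optimum. An agent is *$\varepsilon$-approximately aligned* ($\varepsilon$-AA) if its loss is at most $\varepsilon$ for every utility profile and initial state.

### 2.3 Term limits

**Definition 1 (Planner).** An $(n,m,B)$-planner knows the whole SMDP except the utilities. It divides time into consecutive terms of a fixed length, at most $m\in\{1,2,\dots,\infty\}$. In each term it uses fresh random coins and sees all past states and actions. It may consult up to $n$ individuals per term, chosen adaptively, each of whom reveals their entire utility function. At the end of a term it passes on $B$ bits and forgets everything else.

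The policy $\pi_{PAA}$ of [4] is an $(n,1,0)$-planner. So is any stationary policy computed by independent calls to a randomized procedure that consults $n$ people. A panel drawn once and kept forever corresponds to $m=\infty$.

**Definition 2 (Optimal panel size).** Given $A$, $\gamma$, $q$ and the utility range, $n^*(\varepsilon,m,B)$ is the least $n$ such that an $\varepsilon$-AA $(n,m,B)$-planner exists for every $\mathcal S$, $p$ and $N$.

## 3 Results

### 3.1 The optimal panel size

Our bounds are expressed through

$$\Lambda=\min\{T\ln A,\ \ln T+m\ln A+B\},\qquad r=\frac{T\ln A}{\sqrt{n\Lambda}}.$$

**Theorem 1 (Panel size under term limits).** *Let $0<\varepsilon<g_-\Delta\mathcal W/1350$. For $B=0$ and every $m$,*

$$n^*(\varepsilon,m,B)=\Theta\left(\frac{\Delta U^2\,T^4\ln^2A}{\varepsilon^2\,\Lambda}\right),$$

*with constants depending only on $g_-$ and $g_+$. The lower bound holds for every $B$. The upper bound also holds for every $B$ if the dynamics are restricted to be deterministic.*

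The theorem follows from Theorems 2 and 3 below. The table shows the picture for fixed $A$ and $B=0$.

| Agent | Panel size, in units of $\Delta U^2/\varepsilon^2$ |
|---|---|
| $\pi_{PAA}$, new panel at each step | $\tilde O(T^5)$ by [4]; $\Omega(T^4)$ by Theorem 4 |
| Best planner, new panel at each step | $\Theta(T^4/\ln T)$ |
| Best planner, term limit $m\le T$ | $\Theta(T^4/(m+\ln T))$ |
| Best planner, no term limit | $\Theta(T^3)$ |

The last row is the familiar cost of selecting among $A^T$ alternatives, and we claim no novelty for it. Our subject is the regime $m\ll T$.

### 3.2 Planning with rotating panels

Fix $\beta>0$. For $f:\mathcal S\to[0,1]$, let $Q_f,V_f$ be the unique bounded solution of the soft Bellman equations [9]:

$$Q_f(s,a)=\mathbb E_{s'\sim p(\cdot|s,a)}\big[(1-\gamma)f(s')+\gamma V_f(s')\big],\qquad V_f(s)=\frac1\beta\ln\Big(\frac1A\sum_ae^{\beta Q_f(s,a)}\Big).$$

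Define $\pi_f(a|s)=A^{-1}e^{\beta(Q_f(s,a)-V_f(s))}$. At the start of each term, the *softmax planner* draws a uniformly random panel $I$ of size $\min(n,N)$. It follows $\hat\pi=\pi_{w_I}$ until the term ends. Put $\sigma=g_+/\sqrt{2n}$ and $b=\beta\sigma$.

**Theorem 2 (Upper bound).** *Let $B=0$, and choose $\beta$ so that*

$$b^2=\max\{\tfrac12\ln T,\ \min(m,T)\ln A\}.$$

*Use terms of length $m$ if the second entry attains the maximum, and of length $1$ otherwise. In every SMDP, the loss of the softmax planner is at most $20\,g_+\,r\,\Delta\mathcal W$.*

**Corollary 1 (Approximate world model).** *Let $B=0$. Suppose the planner can only sample from a model $\hat p$ that satisfies the condition of [4], namely $\sup_{s,a}\mathrm{KL}(p(\cdot|s,a)\|\hat p(\cdot|s,a))<\varepsilon^2(1-\gamma)^6/(8\Delta U^2)$. If*

$$n\ge\frac{1600\,g_+^2\,\Delta U^2\,T^4\ln^2A}{\varepsilon^2\Lambda},$$

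*then there is an $\varepsilon$-AA $(n,m,0)$-planner whose numbers of model calls and utility queries per decision are bounded independently of $\mathcal S$ and $N$. For $m=1$ it is a stationary policy.*

The proofs are in Appendix A.2, and we sketch them here. Let $\bar w=\mathbb E_Iw_I$ and $\xi=w_I-\bar w$. We first control the panel's error at a single state.

**Lemma 1.** *For all $s$ and $\lambda\in\mathbb R$, we have $\mathbb E_Ie^{\lambda\xi(s)}\le e^{\lambda^2\sigma^2/2}$ and $|\bar w(s)-w(s)|\le\sigma$.*

We compare each panel's policy with the reference policy $\pi^\circ=\pi_{\bar w}$. For stationary policies started at $s$, let

$$\mathrm{KL}_s(\pi\|\pi')=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(s_t)\|\pi'(s_t)\big).$$

By the chain rule, this is the divergence between the two laws of the trajectory stopped at $\tau$.

**Lemma 2.** *Let $G(s)=\beta(V_{w_I}(s)-V_{\bar w}(s))$. For every $s$,*

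$$\mathbb E_I\mathrm{KL}_s(\pi^\circ\|\hat\pi)\le b^2/2,\qquad \mathbb E_I\mathrm{KL}_s(\hat\pi\|\pi^\circ)\le2b^2,\qquad \mathbb E_Ie^{\pm6G(s)}\le e^{18b^2}.$$

Let $\hat\pi_t$ be the policy of the panel in office at time $t$. The loss is controlled by the total deviation along the planner's own trajectory,

$$\mathcal K=\mathbb E\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\hat\pi_t(s_t)\|\pi^\circ(s_t)\big).$$

We want $b$ as large as possible subject to $\mathcal K=O(T\ln A)$. Charging $2b^2$ to each panel permits $b^2=m\ln A$. The next lemma gives a different bound, in which the cost depending on $b$ is paid once for all panels together. It permits $b^2$ of order $\ln T$ even when $m=1$.

**Lemma 3.** *With terms of length one, $\mathcal K\le(1+18b^2)e^{b^2}+T$.*

### 3.3 The cost of rotation

Let $D=\lceil T\rceil$. The *tree SMDP* is the complete $A$-ary tree of depth $D$, started at the root. Each action leads to a different child, and leaves are absorbing. Everyone has utility $U_{\min}$ at internal nodes. At each leaf an individual either approves, with utility $U_{\max}$, or does not, with utility $U_{\min}$. An individual's *ballot* lists these approvals.

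**Theorem 3 (Lower bound).** *Given $n,m,B$, let $N$ be sufficiently large. For every $(n,m,B)$-planner on the tree SMDP, there is a utility profile on which, with probability at least $1/3$, the realized discounted welfare is below the optimum by at least*

$$\frac{g_-}{450}\,\min(1,r)\,\Delta\mathcal W.$$

*If the panels are drawn uniformly at random, a population polynomial in $n$, $T$ and $\ln A$ suffices.*

The bound therefore also applies to planners that may fail with probability $\delta<1/3$.

The proof is in Appendix A.3. Its first step removes the freedom to choose assessors. Let $\theta=(\theta_\ell)$ be a random vector of approval rates, one per leaf. A *relay* is a protocol with at most $D$ rounds. In each round it uses fresh coins and sees the earlier messages and $n$ fresh independent ballots from $\bigotimes_\ell\mathrm{Ber}(\theta_\ell)$. It then sends one of at most $M=A^m2^B$ messages, which determines at least one further action. By the end it has reached a leaf.

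**Lemma 4.** *Fix a law for $\theta$ and $\alpha\in(0,1)$, and let $N$ be large enough in terms of $n,D,A,B,\alpha$. For every $(n,m,B)$-planner there are a random profile and a relay that can be coupled so that the following holds with probability at least $1-\alpha$. The planner and the relay reach the same leaf, and the society's approval rate at every leaf $\ell$ is within $\alpha$ of $\theta_\ell$.*

For finite random variables, the *maximal correlation* $\rho(\theta;X)$ is the least $\rho\ge0$ such that $\operatorname{Var}\mathbb E[f(X)|\theta]\le\rho^2\operatorname{Var}f(X)$ for all $f$. Let $X$ denote the ballots of one round.

**Lemma 5.** *A relay can be coupled with a sequence of messages independent of $\theta$ so that the two differ with probability at most $\frac12D\sqrt M\,\rho(\theta;X)$.*

It remains to find a society with very good leaves but tiny maximal correlation. We arrange the leaves on a ladder of levels, each much rarer than the one below. A leaf is then hidden among the many slightly worse leaves that were lucky with the current panel.

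**Lemma 6.** *Let $L\ge1$ be an integer, $0<\zeta<1$ and $0<\eta\le1/(2L)$. Independently give each leaf a level $j\in\{0,\dots,L\}$ with probability proportional to $\zeta^j$, and set $\theta_\ell=\frac14+j\eta$. Then*

$$\rho(\theta;X)^2\le L\zeta\,e^{16n\eta^2/3}.$$

The exponent involves the step $\eta$, whereas the loss is the full height $L\eta$. This is the source of the additional power of the horizon.

### 3.4 Greedy policies

With known deterministic dynamics, $\pi_{PAA}$ plays the first action of an $H$-step plan that maximizes the current panel's discounted welfare. Its other sampling parameters have no effect.

**Theorem 4 (Greedy planning).** *For every $n$ there is a deterministic SMDP on which $\pi_{PAA}$, with an exact model, any depth $H\ge1$ and a fresh uniform panel at each step, has loss at least*

$$\frac{g_-}{4800}\,\min\Big(1,\frac T{\sqrt n}\Big)\,\Delta\mathcal W.$$

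The example, given in Appendix A.4, is a chain of irreversible and slightly harmful reforms. Each panel has a constant chance of preferring the next one.

## 4 Related work

**Sampling for social choice.** The closest work is [4], from which we take the model and the notion of alignment. Cousins [8] studies the estimation of power means from samples. Caragiannis, Micha and Peters [7] and Brustle et al. [6] bound the panel size needed for a single decision. Kalaycı and Micha [12] study rotating panels with the aim of proportional representation over time. We know of no earlier bound on the welfare cost of rotation.

**Regularized planning.** The analysis in [4] combines sparse sampling [14] with a bound on the loss of greedy policies [17]. The soft Bellman equations and identity (2) below are standard [9], and sampling-based planning with them is studied in [10]. Lemma 2 adapts information-theoretic bounds on selection bias [15] and on Gibbs algorithms [1]. Lemma 3 is in the spirit of the stability of BMO martingales under changes of measure [13], although we prove it directly.

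**Inference with limited communication.** Lower bounds for protocols that compress fresh samples into short messages appear in [5, 16]. We use Witsenhausen's tensorization theorem for maximal correlation [18]. Setting aside frequently queried points, as in Lemma 4, is a familiar device in cryptography [3]. Arnon et al. [2] study samplers that retain little state between outputs, where the obstruction is computational.

## 5 Limitations and future work

Our constants are not optimized, and we do not determine the dependence on $q$ and $U_{\max}/U_{\min}$. The hard instance has exponentially many states, so structured environments may need much smaller panels. Against arbitrary selection of assessors, our proof also needs a very large population. For stochastic dynamics, we do not know whether the lower bound is tight when $B$ greatly exceeds $\ln T+m\ln A$. Finally, preferences are static and truthfully reported. Rotation may well be desirable when preferences drift or assessors can be corrupted.

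## 6 Conclusion

For a fixed number of actions, the panel of Berdoz and Wattenhofer can be reduced from roughly $T^5$ to order $T^4/\ln T$, and no policy of their type can do better in the worst case. Further savings require longer terms or memory between decisions. For term limits between $\ln T$ and $T$, the optimal panel size is inversely proportional to the term limit.

## A Appendix: Proofs

### A.1 Intermediate results

**Proof of Lemma 1.** If $N\le n$, then $w_I=w$ and there is nothing to prove. Otherwise (1) gives $w_I(s)=g(Y)$ and $w(s)=g(\mathbb EY)$, where $Y$ is the mean of $n$ numbers in $[0,1]$ sampled without replacement. By Hoeffding [11], $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/(8n)}$, and hence $\operatorname{Var}Y\le1/(4n)$.

Let $Y'$ be an independent copy of $Y$. Jensen's inequality and symmetry give

$$\mathbb Ee^{\lambda\xi(s)}\le\mathbb E\cosh\big(\lambda(g(Y)-g(Y'))\big)\le\mathbb E\cosh\big(\lambda g_+(Y-Y')\big)\le e^{\lambda^2g_+^2/(4n)}.$$

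Also $|\bar w(s)-w(s)|\le g_+\sqrt{\operatorname{Var}Y}\le\sigma$. ∎

**A value identity.** For any distribution $\mu$ on actions, the definition of $\pi_f$ gives

$$\sum_a\mu(a)Q_f(s,a)=V_f(s)+\frac1\beta\big[\mathrm{KL}(\mu\|\mathrm{unif})-\mathrm{KL}(\mu\|\pi_f(s))\big].$$

Consider any process whose action at time $t$ has conditional law $\mu_t$ given the past, including the panels drawn so far. Multiplying by $\gamma^t$, taking expectations and telescoping yields

$$\mathbb Ef(s_\tau)=V_f(s_0)+\frac1\beta\,\mathbb E\sum_{t\ge0}\gamma^t\big[\mathrm{KL}(\mu_t\|\mathrm{unif})-\mathrm{KL}(\mu_t\|\pi_f(s_t))\big].\tag{2}$$

**Proof of Lemma 2.** Fix the panel. Subtract (2) for $f=\bar w$ from (2) for $f=w_I$, first under $\pi^\circ$ and then under $\hat\pi$. This gives

$$G(s)=\beta\,\mathbb E_s^{\pi^\circ}\xi(s_\tau)+\mathrm{KL}_s(\pi^\circ\|\hat\pi)=\beta\,\mathbb E_s^{\hat\pi}\xi(s_\tau)-\mathrm{KL}_s(\hat\pi\|\pi^\circ).\tag{3}$$

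The Donsker–Varadhan inequality, applied to the stopped trajectories, gives

$$\lambda\beta\,\mathbb E_s^{\hat\pi}\xi(s_\tau)\le\mathrm{KL}_s(\hat\pi\|\pi^\circ)+\ln F_\lambda,\qquad F_\lambda=\mathbb E_s^{\pi^\circ}e^{\lambda\beta\xi(s_\tau)}.\tag{4}$$

The policy $\pi^\circ$ does not depend on the panel. Hence $\mathbb E_I\mathbb E_s^{\pi^\circ}\xi(s_\tau)=0$, and $\mathbb E_IF_\lambda\le e^{\lambda^2b^2/2}$ by Lemma 1.

By (3) and (4) with $\lambda=1$,

$$\beta\,\mathbb E_s^{\pi^\circ}\xi(s_\tau)\le G(s)\le\ln F_1.$$

Jensen's inequality now gives $e^{\pm6G(s)}\le F_{\pm6}$, which proves the third claim. It also gives the first claim:

$$0\le\mathbb E_I\mathrm{KL}_s(\pi^\circ\|\hat\pi)=\mathbb E_IG(s)\le b^2/2.$$

With $\lambda=2$, (3) and (4) give $2G(s)+\mathrm{KL}_s(\hat\pi\|\pi^\circ)\le\ln F_2$. Taking expectations and using $\mathbb E_IG(s)\ge0$ proves the second claim. ∎

**Proof of Lemma 3.** The planner follows the stationary policy $\bar\pi=\mathbb E_I\hat\pi$. Define

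$$c(s)=\mathbb E_I\mathrm{KL}(\hat\pi(s)\|\pi^\circ(s)),\qquad k(s)=\mathbb E_I\mathrm{KL}(\pi^\circ(s)\|\hat\pi(s)),\qquad y(s)=\mathbb E_I\mathrm{KL}_s(\pi^\circ\|\hat\pi).$$

Each panel is independent of the state at which it is drawn, so $\mathcal K=\mathbb E^{\bar\pi}\sum_t\gamma^tc(s_t)$. We also have $y(s)=k(s)+\gamma\,\mathbb E_s^{\pi^\circ}y(s_1)$, and $0\le y\le b^2/2$ by Lemma 2.

Fix $s$. Draw $a\sim\pi^\circ(s)$ and $s'\sim p(\cdot|s,a)$ independently of the panel, and set $Z=\ln(\hat\pi(a|s)/\pi^\circ(a|s))$. Then

$$\mathbb Ee^Z=1,\qquad \mathbb EZ=-k(s),\qquad \mathbb E[Ze^Z]=c(s).$$

*Step 1: the discounted sum of $k$.* Let $\Phi=e^{-2y}$, which takes values in $[e^{-b^2},1]$. By convexity, a change of measure and Jensen's inequality,

$$\begin{aligned}
1-\gamma+\gamma\,\mathbb E_s^{\bar\pi}\Phi(s_1)&\ge\mathbb E_s^{\bar\pi}e^{-2\gamma y(s_1)}=\mathbb Ee^{Z-2\gamma y(s')}\\
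&\ge e^{-k(s)-2(y(s)-k(s))}=\Phi(s)e^{k(s)}\ge\Phi(s)+e^{-b^2}k(s).
\end{aligned}$$

For $\Psi=1-\Phi\in[0,1]$, this reads $e^{-b^2}k(s)\le\Psi(s)-\gamma\,\mathbb E_s^{\bar\pi}\Psi(s_1)$. Telescoping gives

$$\mathbb E^{\bar\pi}\sum_t\gamma^tk(s_t)\le e^{b^2}.\tag{5}$$

*Step 2: comparing $c$ with $k$.* The soft Bellman equations give $Z=Z'-G(s)$, where

$$Z'=\mathbb E_{x\sim p(\cdot|s,a)}\big[(1-\gamma)\beta\xi(x)+\gamma G(x)\big].$$

By convexity and Lemmas 1 and 2, $\mathbb Ee^{6Z'}\le e^{18b^2}$. Cauchy–Schwarz and Lemma 2 then give $\mathbb Ee^{3Z}\le e^{18b^2}$.

For $z_0\ge0$ and every real $z$,

$$ze^z-e^z+1\le(1+z_0)(e^z-1-z)+e^{3z-z_0}.\tag{6}$$

We check three ranges.

- If $z\le0$, the left side is $\int_0^{|z|}ue^{-u}\,du\le\int_0^{|z|}(1-e^{-u})\,du=e^z-1-z$.
- If $0<z\le z_0$, use $(1+z)(e^z-1-z)-(ze^z-e^z+1)=2(e^z-1-z-z^2/2)\ge0$.
- If $z>z_0$, the left side is at most $e^{2z}\le e^{3z-z_0}$.

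Apply (6) to $Z$ with $z_0=18b^2$ and take expectations. This gives $c(s)\le(1+18b^2)k(s)+1$. Together with (5), it proves the lemma. ∎

**Proof of Lemma 4.** A *situation* consists of the internal node at which a term starts and the $B$ inherited bits. There are at most $A^D2^B$ situations.

Fix a situation and the coins of that term. Let $R$ be the set of individuals whom the planner consults under some sequence of answers. There are $2^{A^D}$ possible ballots, so $|R|\le n2^{nA^D}$.

Set $\alpha'=\alpha/(2D^2n)$. Call individual $i$ *heavy* if $\mathbb P(i\in R)>\alpha'$ in some situation, where the probability is over the coins. Otherwise call $i$ *light*. The number of heavy individuals is at most $A^D2^B\cdot n2^{nA^D}/\alpha'$. This bound depends on neither $N$ nor the planner.

Draw $\theta$. Let heavy individuals approve nothing, and give light individuals independent ballots from $\bigotimes_\ell\mathrm{Ber}(\theta_\ell)$. For large $N$, the heavy fraction is at most $\alpha/2$. Hoeffding's inequality and a union bound then put every approval rate within $\alpha$ of $\theta_\ell$, except with probability $\alpha/2$.

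The relay simulates one term per round, and its message consists of the term's actions and the $B$ bits. It answers a query to a heavy individual with the empty ballot. It answers a query to the $j$-th distinct light individual of the term with its $j$-th fresh ballot.

Reveal the real profile only as it is queried. The two runs can then be coupled to agree until some light individual is consulted in two different terms. At the start of a term, at most $Dn$ light individuals have been consulted. The new coins are independent of the past, so $R$ contains one of them with probability at most $Dn\alpha'$. Summing over at most $D$ terms gives $\alpha/2$.

For uniform panels, $R$ is the panel itself, and nobody is heavy once $N\ge n/\alpha'$. In that case it suffices to take

$$N\ge\max\Big\{\frac{2D^2n^2}{\alpha},\ \frac{\ln(4A^D/\alpha)}{2\alpha^2}\Big\}.\tag{7}$$

∎

**Proof of Lemma 5.** For a fixed sequence $h$ of earlier messages, let $\mu(z|h,\theta)$ be the probability that the next message is $z$. Let $\bar\mu(z|h)$ be its average over the *prior* law of $\theta$.

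We have $\mu(z|h,\theta)=\mathbb E[f(X)|\theta]$ for a function $f$ with values in $[0,1]$. Thus $\operatorname{Var}f(X)\le\bar\mu(z|h)$, and

$$\mathbb E_\theta\,\mathrm{TV}\big(\mu(\cdot|h,\theta),\bar\mu(\cdot|h)\big)\le\frac12\sum_z\rho\sqrt{\bar\mu(z|h)}\le\frac12\rho\sqrt M.$$

Generate a *blind* sequence of messages from $\bar\mu$, independently of $\theta$. Couple the relay to it maximally in each round, for as long as the two agree. The probability that they first differ in a given round is at most the expected total variation distance at the blind history. That history is independent of $\theta$, so the displayed bound applies. Summing over the rounds completes the proof. ∎

**Proof of Lemma 6.** Let $X_\ell\in\{0,1\}^n$ be the panel's answers at leaf $\ell$. The pairs $(\theta_\ell,X_\ell)$ are independent. Witsenhausen's theorem [18] states that, for independent pairs, $\rho((\theta_\ell)_\ell;(X_\ell)_\ell)=\max_\ell\rho(\theta_\ell;X_\ell)$. It therefore suffices to treat one leaf.

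Let $\nu_j$ be the probability of level $j$, let $P_j=\mathrm{Ber}(\frac14+j\eta)^{\otimes n}$, and let $\bar P=\sum_j\nu_jP_j$. By Cauchy–Schwarz, $(\mathbb E_{P_j}f-\mathbb E_{\bar P}f)^2\le\chi^2(P_j\|\bar P)\operatorname{Var}_{\bar P}f$. Hence

$$\rho^2\le\sum_{j=0}^L\nu_j\sum_x\frac{P_j(x)^2}{\bar P(x)}-1.$$

The term $j=0$ is at most $1$, because $\bar P\ge\nu_0P_0$. For $j\ge1$, use $\bar P\ge\nu_{j-1}P_{j-1}$. All rates lie in $[\frac14,\frac34]$, so the $j$-th term is at most

$$\zeta\sum_x\frac{P_j(x)^2}{P_{j-1}(x)}\le\zeta\Big(1+\frac{16\eta^2}3\Big)^n\le\zeta e^{16n\eta^2/3}.\qquad∎$$

### A.2 Upper bounds

**Proof of Theorem 2.** Apply (2) with $f=\bar w$. Every policy satisfies $\mathbb E\bar w(s_\tau)\le V_{\bar w}(s_0)+T\ln A/\beta$. The softmax planner satisfies $\mathbb E\bar w(s_\tau)\ge V_{\bar w}(s_0)-\mathcal K/\beta$. By Lemma 1,

$$\frac{\text{loss}}{\Delta\mathcal W}\le2\sigma+\frac\sigma b\,(T\ln A+\mathcal K).\tag{8}$$

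Suppose first that $b^2=\min(m,T)\ln A$. Each panel is independent of the state at which its term starts. By Lemma 2, a term starting at time $t$ therefore contributes at most $2b^2\gamma^t$ to $\mathcal K$. Since $1-\gamma^m\ge1-e^{-m/T}\ge\min(m,T)/(2T)$,

$$\mathcal K\le\frac{2b^2}{1-\gamma^m}\le4T\ln A.$$

Otherwise $b^2=\frac12\ln T$ and terms have length one. Lemma 3 and the inequality $\ln T\le2\sqrt T/e$ give

$$\mathcal K\le(1+9\ln T)\sqrt T+T\le9T\le13T\ln A.$$

In both cases $\Lambda/3\le b^2\le T\ln A$. As $T\ln A>1$, we also have $b\le T\ln A$. The right side of (8) is therefore at most

$$\frac{16\,\sigma T\ln A}b\le16\sqrt{3/2}\;g_+r\le20\,g_+r.\qquad∎$$

**Proof of Corollary 1.** Suppose the conditional laws of two processes differ by at most $\eta$ in total variation at each step. They can be coupled to agree until time $\tau$, except with probability at most $T\eta$. Their expected discounted welfares then differ by at most $T\eta\,\Delta\mathcal W$.

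By Pinsker's inequality, $p$ and $\hat p$ differ by at most $\varepsilon/(4T^3\Delta U)$ in total variation. Replacing one by the other changes the value of any agent by at most $\varepsilon/8$, and its loss by at most $\varepsilon/4$. Under $\hat p$, the softmax planner for $\hat p$ has loss at most $\varepsilon/2$ by Theorem 2. It remains to implement this planner with a further error of at most $\varepsilon/4$.

Fix a panel. Let $Q^h$ be the $h$-th soft Bellman iterate from zero, so that $\|Q^h-Q_{w_I}\|_\infty\le\gamma^h$. Compute $\tilde Q^h$ recursively as in [14], replacing each expectation by an average over $C$ fresh samples from $\hat p$.

All values lie in $[0,1]$, and the soft maximum is 1-Lipschitz in the supremum norm. Therefore $e_h=\sup_s\mathbb E\max_a|\tilde Q^h(s,a)-Q^h(s,a)|$ satisfies

$$e_0=0,\qquad e_h\le A\,(C^{-1/2}+e_{h-1}).$$

Sampling an action from the softmax of $\tilde Q^H$ gives a law within $\beta(\gamma^H+e_H)$ of $\hat\pi(s)$ in total variation. Choose $H$, and then $C$, to make this at most $\varepsilon/(4T\Delta\mathcal W)$. Neither choice depends on $\mathcal S$ or $N$. ∎

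### A.3 Lower bound and the optimal panel size

**Proof of Theorem 3.** Put $\kappa=\min(1,r)/56$. We first construct a law for $\theta$ under which the leaf $\hat\ell$ reached by any relay satisfies

$$\mathbb P\big(\max_\ell\theta_\ell-\theta_{\hat\ell}\ge\kappa\big)\ge\tfrac38.\tag{9}$$

*Case 1: $24\Lambda\le T\ln A$.* Here $\Lambda=\ln T+m\ln A+B$, so $e^\Lambda\ge TM\ge4$. Use Lemma 6 with

$$\zeta=e^{-12\Lambda},\qquad L=\Big\lfloor\frac{T\ln A}{24\Lambda}\Big\rfloor,\qquad\eta=\min\Big\{\sqrt{\frac\Lambda n},\frac1{2L}\Big\}.$$

Then $1\le L\le T$ and $\rho^2\le Te^{-6\Lambda}$. Since $D\le2T$, the coupling of Lemma 5 fails with probability at most

$$T\sqrt{TM}\,e^{-3\Lambda}\le e^{-3\Lambda/2}\le\tfrac18.$$

A leaf chosen independently of $\theta$ has level $0$ with probability at least $1-\zeta$.

On the other hand, there are $A^D\ge\zeta^{-2L}$ leaves, and each independently has level $L$ with probability at least $\zeta^L/2$. The probability that none does is at most $e^{-1/(2\zeta)}\le2\zeta$.

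So with probability at least $\frac78-3\zeta>\frac38$, the gap in (9) equals $L\eta$. As $L\ge T\ln A/(48\Lambda)$, we have $L\eta\ge\min\{r/48,\frac12\}\ge\kappa$.

*Case 2: $24\Lambda>T\ln A$.* A standard second-moment argument applies to the first action. Give one uniformly random leaf the rate $\frac12+\eta$ and all others the rate $\frac12$, where

$$\eta=\min\Big\{\frac18\sqrt{\frac{(D-1)\ln A}n},\frac12\Big\}.$$

Since $D-1\ge T/2$ and $r\le\sqrt{24T\ln A/n}$, we have $\eta\ge\kappa$.

Let $P_a$ be the law of the first round's ballots when the special leaf is uniform among the $J=A^{D-1}$ leaves below action $a$. Let $P_\circ$ be their law when all rates are $\frac12$. Under $P_\circ$, the ratio $P_a/P_\circ$ is an average of $J$ independent variables with mean $1$ and second moment $(1+4\eta^2)^n\le J^{1/16}$. Thus

$$\chi^2(P_a\|P_\circ)\le\frac{J^{1/16}-1}J\le\frac1{16},\qquad\text{so}\qquad\mathrm{TV}(P_a,P_\circ)\le\frac18.$$

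The first action leads toward the special leaf with probability at most $\frac1A+\frac18\le\frac58$. This proves (9).

*Returning to planners.* Apply Lemma 4 with $\alpha=\kappa/4<1/24$. With probability at least $1/3$, the planner reaches a leaf whose true approval rate is at least $\kappa/2$ below the best one. By averaging, this holds for some fixed profile.

A leaf with approval rate $x$ has rescaled value $\gamma^{D-1}g(x)$, and $\gamma^{D-1}\ge(1-1/T)^T\ge\frac14$. The shortfall is therefore at least

$$\frac{g_-\kappa}8\,\Delta\mathcal W\ge\frac{g_-}{450}\min(1,r)\,\Delta\mathcal W.$$

The claim about uniform panels follows from (7) and $r\ge n^{-1/2}$. ∎

**Proof of Theorem 1.** In the tree SMDP the shortfall is never negative. Theorem 3 therefore gives a loss of at least $g_-\min(1,r)\Delta\mathcal W/1350$. For $\varepsilon$ in the stated range, an $\varepsilon$-AA planner must have $r\le1350\,\varepsilon/(g_-\Delta\mathcal W)$. Solving for $n$ gives the lower bound for every $B$, already with deterministic dynamics.

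For $B=0$, the upper bound follows from Theorem 2.

Now let the dynamics be deterministic. The memory can hold $j=\lfloor B\ln2/\ln A\rfloor$ actions, and the history reveals the current time. A planner can thus simulate terms of any length up to $j+1$ by sampling a term's actions in advance and passing them on. Apply Theorem 2 with term limit $m'=\max(m,j+1)$. Since

$$m'\ln A\ge\max(m\ln A,\ B\ln2)\ge\tfrac13(m\ln A+B),$$

this gives the upper bound at the cost of a factor of three in $n$. ∎

### A.4 Greedy policies

**Proof of Theorem 4.** The states are $0,\dots,D$, and the initial state is $0$. One action moves from $j$ to $\min(j+1,D)$, and all other actions stay. Let

$$\eta=\min\Big\{\frac1{50\sqrt n},\frac1{4D}\Big\},\qquad\theta_j=\frac12-j\eta\in\Big[\frac14,\frac12\Big].$$

Each individual approves or disapproves of each state. Choose populations whose distribution of ballots converges to $\bigotimes_j\mathrm{Ber}(\theta_j)$ as $N\to\infty$.

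In the limit, a panel's approval counts $Y_j\sim\mathrm{Bin}(n,\theta_j)$ are independent. If $Y_{j+1}$ had parameter $\theta_j$, a tie would have probability at most $\frac34$, and symmetry would give $\mathbb P(Y_{j+1}>Y_j)\ge\frac18$. By Pinsker's inequality, changing the parameter to $\theta_{j+1}$ alters this probability by at most $\eta\sqrt{8n/3}<\frac1{30}$.

We can therefore fix $N$ so that two properties hold for every $j<D$. A panel strictly prefers $j+1$ to $j$ with probability at least $\frac1{12}$. The true approval rate falls by at least $\eta/2$ from $j$ to $j+1$.

We claim that the greedy policy moves whenever the panel strictly prefers $j+1$ to the current state $j$. Subtract $w_I(j)$ from all rewards. Suppose that an optimal plan begins by staying, with rewards $x_0=0,x_1,\dots,x_{H-1}$. Its value $v$ is positive, because moving once and then staying has positive value. Let $x_i>0$ be its largest reward, and put $P=\sum_{t=1}^i\gamma^tx_t$. Then

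$$P\ge v-\frac{\gamma^{i+1}x_i}{1-\gamma}.$$

Delete the initial stay, and instead stay one extra step at the state yielding $x_i$. The value increases by

$$\frac{1-\gamma}\gamma P+\gamma^ix_i\ge\frac{1-\gamma}\gamma\,v>0.$$

This contradicts optimality and proves the claim.

Consequently $\mathbb E[s_t]\ge D/12$ for all $t\ge D$, whereas the optimal policy remains at $0$. Since $\mathbb P(\tau\ge D)\ge\frac14$,

$$\frac{\text{loss}}{\Delta\mathcal W}\ge g_-\cdot\frac\eta2\cdot\frac D{48}\ge\frac{g_-}{4800}\min\Big(1,\frac T{\sqrt n}\Big).\qquad∎$$
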